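# A Sweep for the Price of a Gradient: Almost-Linear-Time MCMC Steps for Deep Discrete Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the mixing produced by a full Gibbs sweep over $D$ binary variables can be obtained for almost the cost of one gradient evaluation. The result covers energies given by constant-depth neural networks with smooth activations, spectrally bounded weights and bounded backpropagated signals. It also covers all bounded-degree polynomials with Lipschitz gradient. For every $\varepsilon>0$ we construct an exactly reversible Markov chain whose steps cost $D^\varepsilon$ forward and backward passes. Each step is at least half as efficient as $D$ Gibbs updates, up to an additive error of any chosen inverse-polynomial size. We assume nothing about sparsity, weak dependence or rapid mixing. For fully connected networks of width $D$, the cost of a sweep's worth of mixing falls from $D^3$ to $D^{2+\varepsilon}$.

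## 1 Introduction

Backpropagation differentiates a network with respect to all $D$ of its inputs for about the cost of evaluating it once. Resampling those inputs is much more expensive. Changing one bit changes every hidden unit of a dense network, so a Gibbs sweep runs the network $D$ times.

Grathwohl et al. (2021) brought gradients to this problem. Their sampler, Gibbs-With-Gradients, uses a backward pass to choose which bit to flip, and with it they trained deep energy-based models (EBMs) on discrete data. They proved that it is within a constant factor of the exact locally balanced proposal, and left open how much can be gained from larger moves. A gradient has $D$ entries. Can it pay for $D$ updates?

We show that it can pay for $D^{1-\varepsilon}$ of them. Our sampler conditions on a short sequence of noisy gradient steps. These are chosen so that, on a large random block of coordinates, the conditional distribution factorizes almost exactly into clusters of bounded size. One gradient-informed proposal then resamples the whole block and is almost always accepted.

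The guarantee bounds total running time. It concerns efficiency in equilibrium and from warm starts. Its constants are very large, and we make no claim about performance at present-day dimensions.

## 2 Background

We sample from
$$\log p(x)=f(x)-\log Z,\qquad x\in\{\pm1\}^D,$$
where $f$ is defined on $\mathbb R^D$. We write $x^i$ for $x$ with bit $i$ flipped. Inner products of functions are taken in $L^2(p)$.

### 2.1 Gibbs Sweeps

Let $P_i$ resample bit $i$ from its conditional distribution. It is an orthogonal projection on $L^2(p)$. A Gibbs update is $P=\frac1D\sum_iP_i$, and a *sweep* is $G=P^D$.

We compare $p$-reversible kernels through their Dirichlet forms
$$\mathcal E_Q(h)=\langle h,(I-Q)h\rangle=\tfrac12\,\mathbb E\,(h(X')-h(X))^2,\qquad X\sim p,\quad X'\sim Q(X,\cdot).$$
This form determines the spectral gap $\mathrm{Gap}(Q)=\inf_h\mathcal E_Q(h)/\mathrm{var}_p(h)$. It also determines the asymptotic variance of ergodic averages, which for centered $h$ is
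$$\mathrm{var}_p(h,Q)=2\langle h,(I-Q)^{-1}h\rangle-\|h\|^2 .$$

### 2.2 Gradient-Informed Proposals

Gibbs-With-Gradients approximates the proposal of Zanella (2020) by linearizing $f$. Later samplers use the same linearization to flip many bits at once (Zhang et al., 2022; Rhodes & Gutmann, 2022). Their moves are limited by errors that accumulate in the acceptance ratio. Even for product distributions, Sun et al. (2022) find that locally balanced proposals should flip about $D^{2/3}$ bits per step.

## 3 Structure in Deep Energies

We consider a polynomial $F$ plus a network with $H\ge0$ hidden layers and arbitrary skip connections:
$$o_0=x,\qquad z_\ell=\sum_{j<\ell}W_{\ell j}o_j+b_\ell,\qquad o_\ell=\psi(z_\ell),\qquad f(x)=F(x)+\sum_{\ell=1}^H v_\ell\cdot o_\ell .$$
Activations act coordinatewise and may differ between units. Backpropagation computes the signals
$$\lambda_\ell=v_\ell+\sum_{j>\ell}W_{j\ell}^T\big(\psi'(z_j)\odot\lambda_j\big),\qquad 1\le \ell\le H. \tag{1}$$

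We study sequences of models with $D\to\infty$. Following Erdős et al. (2013), write $X\prec Y$ if, for all $\iota,B>0$, we have $\Pr(|X|>D^\iota Y)\le D^{-B}$ for all large $D$. Our assumptions are as follows.

- **(A1)** $H$ and $\deg F$ are bounded. The number $n$ of units, including inputs, is polynomial in $D$. Every activation satisfies $\sup|\psi^{(k)}|\le C_k$ for all $k\ge1$.
- **(A2)** For some $L=D^{o(1)}$, we have $\|W_{\ell j}\|\le L$, $\|v_\ell\|_\infty\le L$, and $\|\nabla^2F\|\le L$ on $[-1,1]^D$. Matrix norms are operator norms.
- **(A3)** For $x\sim p$, we have $\max_\ell\|\lambda_\ell(x)\|_\infty\prec1$.

Assumptions (A2) and (A3) are the layerwise version of the $L$-smoothness used by Grathwohl et al. They allow $f$ to vary by order $D$, and they allow arbitrary biases and external fields. Swish, softplus, tanh and GELU satisfy (A1); ReLU does not.

| Model | Sufficient condition |
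|---|---|
| Ising, binary factorial HMM posterior | Quadratic form with bounded operator norm |
| Mixed $p$-spin glass of bounded degree | Any fixed temperature, with high probability (Anari et al., 2023) |
| Restricted Boltzmann machine | Weights with bounded operator norm |
| Convolutional or residual EBM | (A1), (A2), and bounded column $\ell_1$ norms between hidden layers |
| Fully connected tanh EBM | Gaussian weights of any fixed scale, almost surely (Appendix B) |

*Table 1. Models covered by the assumptions.*

Let $\mathrm{cost}(f)$ be the time of one forward and backward pass. Precisely, it is $n$ plus the time to evaluate $F$ and $\nabla F$ and to multiply a vector by each $W_{\ell j}$ and its transpose. We use exact real arithmetic. Exponentials, random draws and fixed-order derivatives of an activation have unit cost.

## 4 Sweeps With Gradients

The core of the sampler makes a nearly linear log-density $R$ much more linear. From the current state $x$, draw
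$$w=x+a\nabla R(x)+\xi,\qquad \xi\sim\mathcal N(0,I).$$
Since $|y|^2$ is constant on the cube, the log-density of the state given $w$ is, up to a constant,
$$R'(y)=R(y)-\tfrac12|w-y-a\nabla R(y)|^2+\tfrac12|y|^2. \tag{2}$$
Let $r(\delta)$ and $r'(\delta)$ be the terms of degree at least two in $R(x+\delta)$ and $R'(x+\delta)$. At $y=x+\delta$, the vector in the first square is $\xi-\delta-a\nabla r(\delta)$. Expanding gives
$$r'=r-a\,\delta\cdot\nabla r+a\,[\xi\cdot\nabla r]_{\ge2}-\tfrac{a^2}{2}|\nabla r|^2, \tag{3}$$
where $[\,\cdot\,]_{\ge2}$ discards affine terms.

The first two terms multiply the degree-$k$ part of $r$ by $1-ak$. The third lowers the degree. So if $r$ has degree $d$, the successive choices $a=\frac1d,\frac1{d-1},\dots,\frac12$ cancel everything that is linear in $r$. Interactions of size $\eta$ become interactions of size $\eta^2$, and we can repeat.

Two obstacles remain: a network is not a polynomial, and its interactions are not small. We handle both by restricting to a random block $S$. Each unit then has only a few strong inputs in $S$, so its pre-activation lies near a short list of values. We replace its activation by a polynomial fitted on that list. Likewise, the strong interactions within $S$ form small clusters, which we learn and keep in the proposal. To preserve reversibility, we learn all of this without reading $x_S$.

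**Algorithm 1: one step of the kernel $Q_0$**

> **Input:** model $f$, current sample $x$.
>
> 1. Set $S=\{1,\dots,D\}$.
> 2. For $\ell=1,\dots,H$, shrink $S$ at random and replace the activations of layer $\ell$ by polynomials (Appendices A.3 and A.4). Call the resulting model $\tilde f$.
> 3. Shrink $S$ again and learn the strong interactions $g$ of $\tilde f$ (Appendix A.5). If step 2 or 3 aborts, return $x$.
> 4. Fix the coordinates outside $S$ and set $R_0=\tilde f-g$ on $\mathbb R^S$.
> 5. For $j=1,\dots,J$, draw $w_j=x_S+a_j\nabla R_{j-1}(x)+\xi_j$ and define $R_j$ from $R_{j-1}$ by Equation 2. Appendix A.6 gives the constants $J$ and $a_j$.
> 6. Propose $x'$ from $q(y\,|\,x)\propto\exp\big(g(y)+\nabla R_J(x)\cdot y\big)$ on $\{\pm1\}^S$.
> 7. With $\nu=\exp(f+R_J-R_0)$, accept with probability
> $$\min\left\{1,\frac{\nu(x')\,q(x\,|\,x')}{\nu(x)\,q(x'\,|\,x)}\right\}.$$

Our sampler is
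$$Q=Q_1^{\,k_0},\qquad Q_1=\tfrac12I+\tfrac14Q_0+\tfrac14P,$$
where $k_0\le D^\varepsilon$ is given in Appendix A.1. It uses the weight matrices only through matrix-vector products, and it uses $F$ only through values and gradients.

### 4.1 Analyzing Efficiency

**Theorem 1.** *Assume (A1)–(A3), fix $\varepsilon,A>0$, and let $\gamma=\mathrm{Gap}(G)$. The kernel $Q$ is $p$-reversible. For all large $D$, every step of $Q$ takes time at most $D^\varepsilon\,\mathrm{cost}(f)$, and the following hold for every function $h$, every initial law $\mu\le Mp$ and every $t\ge0$:*

*(a)* $\ \mathcal E_Q(h)\ \ge\ \frac12\,\mathcal E_G(h)-D^{-A}\|h\|_\infty^2$;

*(b)* $\ \mathrm{var}_p(h,Q)\ \le\ 8\,\mathrm{var}_p(h,G)+D^{-A}\gamma^{-2}\|h\|_\infty^2$;

*(c)* $\ \chi^2(\mu Q^t\,\|\,p)\ \le\ M(1-\gamma/2)^t+D^{-A}\gamma^{-1}M^2$.

Appendix A contains the proof. Part (a) needs no information about mixing, so it is meaningful at low temperature as well. The errors in (b) and (c) can be made negligible whenever $1/\gamma$ and $M$ are polynomial in $D$. If Gibbs sampling relaxes in $D^{o(1)}$ sweeps, then after burn-in each further effective sample costs $D^{\varepsilon+o(1)}$ passes.

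**An example.** Take a fully connected tanh network with $H\ge2$ layers of width $D$, weights drawn from $\mathcal N(0,\sigma^2/D)$, and bounded output weights. Here $\mathrm{cost}(f)=\Theta(D^2)$. A directly implemented Gibbs sweep takes time $\Theta(D^3)$. Gibbs-With-Gradients also needs time $\Omega(D^3)$ to change a constant fraction of the bits. One step of $Q$ takes time $O(D^{2+\varepsilon})$, almost linear in the number of weights.

## 5 Relationship to Auxiliary-Variable and Parallel Samplers

For quadratic $f$, one Gaussian auxiliary variable makes the bits conditionally independent. This is the Hubbard–Stratonovich transformation, used for sampling by Martens & Sutskever (2010). Rhodes & Gutmann (2022), building on Titsias & Papaspiliopoulos (2018), apply it to a quadratic approximation of a general energy. Körber et al. (2017) generate many-body contact interactions with a self-interacting auxiliary field. Equation 3 instead cancels general interactions to any fixed order, by a Newton iteration like those of normal-form theory.

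Lee (2023) showed that resampling $k$ random bits is worth about $k$ Gibbs updates. He used this to sample high-temperature $p$-spin models in $\tilde O(D^{1/2})$ parallel rounds, which Anari et al. (2026) improved to $\tilde O(D^{1/3})$. Polylogarithmic depth is known under Dobrushin-type conditions (Liu & Yin, 2022) and for high-temperature Ising models (Chen et al., 2025). These results handle cold starts, but they count rounds of polynomially many evaluations. We count every evaluation, and we allow deep networks and any fixed temperature.

For continuous, well-conditioned, strongly log-concave targets, OpenAI (2026) obtains $D^\varepsilon$ gradient queries with unrestricted computation between queries. That work also controls tensors through all of their flattenings. Its recursion relies on small Gaussian moves, which are unavailable on the cube.

Two smaller ingredients are borrowed. The digit tests in Appendix A.5 come from sparse recovery (Gilbert et al., 2002). The inequality for projections in Appendix A.8 is a form of the quantum union bound (Gao, 2015). Gaitonde & Mossel (2024) and Kwon (2026) use inequalities of this kind to compare Gibbs scans.

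## 6 Future Directions and Conclusion

For smooth deep energies, one gradient is worth $D^{1-\varepsilon}$ Gibbs updates. The proof rests on an exact identity that cancels interactions by conditioning, and on a way to learn the strong interactions of a block without reading it.

We do not accelerate burn-in from an arbitrary state. Our constants grow extremely fast with depth, $1/\varepsilon$ and $A$, and we have not analyzed finite precision. It remains open whether polylogarithmically many passes suffice, and whether the theorem extends to ReLU networks and large alphabets.

## Appendix A: Proof of Theorem 1

### A.1 Definitions

We may assume $\varepsilon\le1$. Set
$$\tau=D^{-\varepsilon/(H+2)},\qquad \theta=\tau^{1/4},\qquad \kappa=D^{-A-8},\qquad k_0=\lceil\tau^{-(H+5/4)}\rceil .$$
Fix integers $m,K\ge2$, independent of $D$, such that for large $D$
$$n\,\tau^{m/3}\le\kappa/D,\qquad n\,\theta^{(K-1)/2}\le\kappa/D. \tag{4}$$

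All degrees and tensor orders below are bounded in terms of $\varepsilon$, $A$ and the constants in (A1). So are the constants written $C$ or $O(\cdot)$. Probabilities refer to $x\sim p$ and to the randomness of the algorithm.

An event is *overwhelming* if it fails with probability $O(D^{-B})$ for every $B$. We write $O_\prec(Y)$ for a quantity that is $\prec Y$. Our bounds are uniform in their indices, so they hold simultaneously over polynomially many indices.

A *flattening* of a tensor $T$ is the matrix obtained by dividing its slots into row slots and column slots. For $T$ of order at least two, $\|T\|_*$ is the largest operator norm of a flattening with both groups nonempty. A *slice* is obtained by fixing the index in one slot. We write $|T|$ for the Euclidean norm of the entries.

### A.2 Preliminaries

We use three published inequalities. In the first two, matrix dimensions are polynomial in $D$.

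- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). If $X_i$ are independent positive semidefinite matrices with $\|X_i\|\le R$, then $\|\sum X_i\|\prec\|\sum\mathbb EX_i\|+R$.
- **Gaussian series** (Tropp, 2012, Theorem 1.5). For fixed matrices $M_i$ and independent standard Gaussians $\xi_i$, we have $\|\sum\xi_iM_i\|^2\prec\|\sum M_iM_i^T\|+\|\sum M_i^TM_i\|$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). If $\phi$ is a polynomial of degree at most $d$ in independent variables, each uniform on $N$ points, then $\|\phi\|_{L^k}\le C_{k,d,N}\|\phi\|_{L^2}$ for all $k\ge2$.

**Lemma 1.** *Let $T,T'$ have order at least two.*

*(a) Every slice of $T$ has Euclidean norm at most $\|T\|_*$. Also, $\|T\|_*$ is at most the largest $\ell_1$ norm of a slice.*

*(b) Contracting one slot of $T$ with one slot of $T'$ gives a tensor of norm at most $\|T\|_*\|T'\|_*$.*

*(c) If $T$ is fixed and has order at least three, its contraction with a standard Gaussian vector satisfies $\|T[\xi]\|_*\prec\|T\|_*$.*

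*Proof.* (a) A slice is a row of a flattening. Conversely, every row and column of a flattening lies within a slice, so the Schur test gives the second claim.

(b) A flattening of the contraction divides the remaining slots of $T$ into rows $I$ and columns $J$, and those of $T'$ into rows $I'$ and columns $J'$. Either $I$ and $J'$ are both nonempty, or $I'$ and $J$ are. In the first case, with $c$ the contracted slot, the flattening is
$$(T_{I,\,Jc}\otimes \mathrm{Id}_{I'})(\mathrm{Id}_J\otimes T'_{cI',\,J'}).$$
The second case is symmetric.

(c) A flattening of $T[\xi]$ has the form $\sum\xi_iM_i$. Both terms in the Gaussian series bound are squared norms of flattenings of $T$. ∎

**Lemma 2.** *Let $M$ be a flattening of a fixed tensor $T$ indexed by input coordinates, where one group of slots may be empty. Let $U$ contain each coordinate independently with probability $\tau$. Let $M_U$ keep the entries whose indices all lie in $U$. Then*
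$$\|M_U\|\prec\sqrt\tau\,\|M\|+\max|T_{i_1\dots i_k}| .$$

*Proof.* Split the entries according to the partition of the slots that records which indices coincide. There are boundedly many partitions, so fix one with $s$ parts.

Color the coordinates independently and uniformly with $s$ colors. Let $M^c$ keep the entries in which, for each $j$, the slots of part $j$ carry a common index of color $j$. The piece of $M$ belonging to our partition is $s^s\,\mathbb E_cM^c$.

We have $\|M^c\|\le\|M\|$. Indeed, restricting a slot to a color class multiplies by a projection. Forcing two indices $i,i'$ to agree amounts to multiplying entries by $\sigma_i\sigma_{i'}$ and averaging over random signs $\sigma$.

Fix the coloring. The intersections of $U$ with different color classes are independent. Restrict parts $2,\dots,s$ to $U$, and write the result as $\sum_iM_i$ according to the index $i$ of part 1. After transposing if necessary, the $M_i$ occupy disjoint rows. Matrix Chernoff gives
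$$\|M^c_U\|^2=\Big\|\sum_{i\in U}M_i^TM_i\Big\|\prec\tau\|M\|^2+\max_i\|M_i\|^2 .$$
Each $M_i$ is the restriction to $U$ of a submatrix of $M^c$ with $s-1$ free parts. Repeating the argument $s$ times ends at single entries, and proves the bound for $M^c_U$.

All these norms are at most $D^k\max|T_{i_1\dots i_k}|$. The bound therefore holds in every fixed moment, up to $D^{o(1)}$, and survives averaging over $c$. ∎

**Lemma 3.** *Consider a model satisfying (A2), with arbitrary and possibly random smooth activations.*

*(a) Suppose each unit below layer $\ell$ has $\psi^{(k)}(z(x))\prec1$ for $k\ge1$. Then $\|\nabla^kz_\ell(x)\|_*\prec1$ for $k\ge1$, where the unit index counts as a slot.*

*(b) If that hypothesis holds for all units, and also $\max_\ell\|\lambda_\ell(x)\|_\infty\prec1$, then $\|\nabla^kf(x)\|_*\prec1$ for $k\ge2$.*

*Proof.* By the chain rule,
$$\nabla^ko_\ell=\psi'(z_\ell)\odot\nabla^kz_\ell+E_\ell .$$
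Here $E_\ell$ is a sum over partitions of the $k$ derivatives into $s\ge2$ groups. Each term is a diagonal tensor of order $s+1$ with entries $\psi^{(s)}(z_\ell)$, contracted with $s$ derivative tensors of $z_\ell$. A diagonal tensor has norm at most its largest entry, by Lemma 1(a). Lemma 1(b) and induction on $\ell$ prove (a).

For $k\ge2$ we have $\nabla^ko_0=0$, so Equation 1 gives $\nabla^k(f-F)=\sum_\ell\lambda_\ell\cdot E_\ell$. The diagonal tensors now have order $s\ge2$ and entries $\lambda_\ell\odot\psi^{(s)}(z_\ell)$. The same argument bounds this sum.

It remains to bound $T=\nabla^kF(x)$. For sign vectors $\sigma_1,\dots,\sigma_{k-2}$, the matrix polynomial $t\mapsto\nabla^2F(t_0x+\sum_jt_j\sigma_j)$ has bounded degree, and has norm at most $L$ on $\|t\|_1\le1$. Its coefficients are therefore $O(L)$, so $\|T[\cdot,\cdot,\sigma_1,\dots,\sigma_{k-2}]\|\le CL$.

Take test tensors $X,Y$ for the two sides of a flattening. Contract all but one slot of each with independent uniform sign vectors, $k-2$ in total, to obtain vectors $X_\sigma,Y_\sigma$. Then
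$$\langle T,X\otimes Y\rangle=\mathbb E\,T[X_\sigma,Y_\sigma,\sigma_1,\dots,\sigma_{k-2}]\le CL\,\mathbb E|X_\sigma||Y_\sigma|\le CL|X||Y|. \qquad∎$$

### A.3 Probing a Block Without Reading It

Algorithm 1 shrinks the block in $H+1$ *stages*. Each stage has a predetermined bound $d$ on the degree of the polynomials it examines. Put $N=2d$ and proceed as follows.

Let $U$ contain each coordinate of the current block independently with probability $\tau$. Give each $i\in U$ an independent uniform $N$th root of unity $\omega_i$. Define
$$c_i=(1-\omega_i)x_i\quad(i\in U),\qquad c_i=x_i\quad(i\notin U).$$
The new block is $\{i\in U:\omega_i=1\}$. The point $c$ does not depend on the values of $x$ in the new block.

A *probe* is a vector $u$ whose entries are fresh independent uniform $N$th roots of unity on $U$, and zero elsewhere. A stage evaluates polynomials only at $c$ and at points $c+u$. Roots of unity make these evaluations unbiased for the value at $x$.

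Let $\Xi$ collect all sets, roots and probes of all stages, drawn in advance. It is independent of $x$. If $S$ is the final block, then $\tilde f$, $g$ and every decision to abort depend only on $(\Xi,x_{-S})$. Each coordinate lies in $S$ independently, with a common probability of order $\tau^{H+1}$.

**Lemma 4.** *Let $\phi$ be a polynomial of degree at most $d$ on the current block, determined before the stage. Suppose that $\phi(x)=0$ and that, for $k\ge1$, $|\nabla^k\phi(x)|\prec1$ and all entries of $\nabla^k\phi(x)$ have modulus at most $\theta$. Then $\phi(c)\prec\theta$ and $\phi(c+u)\prec\theta$.*

*Proof.* Write $\phi(x+\delta)=\sum_\alpha\phi_\alpha\delta^\alpha$. At $c+u$ we have $\delta_i=u_i-\omega_ix_i$ on $U$, and $\delta_i=0$ elsewhere. Since $d<N$, the monomials of degree at most $d$ in $(u,\omega)$ are orthonormal given $U$. Hence
$$\mathbb E\big[|\phi(c+u)|^2\,\big|\,U,\phi,x\big]\le4^d\sum_{\mathrm{supp}\,\alpha\subseteq U}|\phi_\alpha|^2\prec\tau+\theta^2\le2\theta^2 .$$
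The middle estimate is Lemma 2 with all slots in one group. Hypercontractivity and Markov's inequality finish the proof. The point $c$ is treated in the same way. ∎

In each stage we call an entry of a derivative tensor at $x$ *heavy* if its modulus exceeds $\theta$, and *light* otherwise. This division is used only in the analysis. We will call a stage *crowded* if too many heavy entries survive in $U$, in a sense specified below. All later estimates are asserted on the event that no stage so far is crowded.

### A.4 Polynomial Activations

At stage $\ell\le H$, the layers below $\ell$ have already been replaced. The resulting pre-activations $\tilde z_\ell$ are polynomials of degree at most $d$, with $d=1$ when $\ell=1$.

Evaluate $\tilde z_\ell(c+u)$ for $\lceil\theta^{-2}\rceil$ probes. For each unit, greedily select a maximal list of the real parts of these values with pairwise distances greater than $\sqrt\theta$. Abort if a list has more than $N^m$ elements.

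Otherwise, replace the unit's activation by the Hermite interpolant $\tilde\psi$ that agrees with $\psi$ through derivative $K-1$ at every point of its list. The next degree bound is $dKN^m$.

**Lemma 5.** *Each of these stages is crowded with probability at most $2\kappa/D$. Otherwise, with overwhelming probability, none aborts and $|f(y)-\tilde f(y)|\le\kappa$ for every $y$ obtained from $x$ by flipping at most $m$ bits of the resulting block. Moreover, $\|\nabla^k\tilde f(x)\|_*\prec1$ for $k\ge2$.*

*Proof.* We show by induction on layers that, for every unit and every such $y$,
$$\tilde\psi^{(k)}(\tilde z(x))\prec1\quad(k\ge1),\qquad (\psi^{(k)}-\tilde\psi^{(k)})(\tilde z(y))\prec\theta^{(K-1)/2}\quad(k=0,1). \tag{5}$$

Let $\phi$ be the pre-activation of one unit in layer $\ell$. Lemmas 3(a) and 1(a) give $|\nabla^k\phi(x)|\prec1$. Split its Taylor expansion at $x$ into heavy and light parts:
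$$\phi=\phi(x)+\phi^{\rm h}+\phi^{\rm l}.$$
The heavy part involves $O_\prec(\theta^{-2})$ variables.

Call the stage crowded if, for some unit, more than $m$ of these variables fall in $U$. Since $\tau\theta^{-2}=\tau^{1/2}$, this has probability at most $n\tau^{m/3}$ plus a superpolynomially small term. Equation 4 gives the stated bound.

Suppose the stage is not crowded. Then $\phi^{\rm h}(c+u)\prec1$, and it depends on at most $m$ entries of $u$. Lemma 4 gives $\phi^{\rm l}(c+u)\prec\theta$. The list therefore has at most $N^m$ elements, and its diameter is $\prec1$.

With overwhelming probability, the probes realize every assignment of those entries of $u$. For $i\in U$, the number $y_i-c_i$ is an $N$th root of unity: it equals $y_i$ in the new block and $\omega_ix_i$ elsewhere. So some probe has $\phi^{\rm h}(c+u)=\phi^{\rm h}(y)$. Also $\phi^{\rm l}(y)=O(\theta)$. It follows that $\phi(y)$ is within $2\sqrt\theta$ of the list.

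In the Newton form of $\tilde\psi$, the divided difference of order $k\ge1$ is at most $C_k/k!$ in modulus. Thus all derivatives of $\tilde\psi$ of positive order are $\prec1$ within distance one of the list. Taylor's theorem at the nearest list point now proves Equation 5.

The original activations and their first derivatives are Lipschitz. Forward induction using Equation 5 gives
$$|\tilde z_\ell(y)-z_\ell(y)|+|\tilde o_\ell(y)-o_\ell(y)|\prec\sqrt n\,\theta^{(K-1)/2}.$$
Hence $f(y)-\tilde f(y)\prec\kappa/D$ by Equation 4. Backward induction in Equation 1, using (A3), gives $|\tilde\lambda_\ell(x)-\lambda_\ell(x)|\prec\sqrt n\,\theta^{(K-1)/2}$. So $\|\tilde\lambda_\ell(x)\|_\infty\prec1$, and Lemma 3(b) applies to $\tilde f$. ∎

### A.5 Learning the Strong Interactions

In the last stage, let $d\ge2$ bound the degree of $\tilde f$. Put $\phi_i(u)=\partial_i\tilde f(c+u)$. One gradient evaluation gives all the $\phi_i(u)$.

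*Nominating neighbors.* Repeat the following $\lceil\log^2D\rceil$ times. Draw a uniform subset $U'\subseteq U$ and probes $u,u'$. For each binary position $s$ and digit $b$, let $u^{sb}$ equal $u'$ on those $j\in U'$ whose $s$th digit is $b$, and equal $u$ elsewhere. Each $i\in U$ forms the index whose $s$th digit is the $b$ maximizing $|\phi_i(u^{sb})-\phi_i(u)|$. It nominates this index if the index lies in $U$.

*Estimating coefficients.* For each $i\in U$ and each monomial $u^\beta$ in its nominees with $1\le|\beta|<d$, average
$$(\phi_i(u)-\phi_i(0))\,\overline{u^\beta}\big/(\beta_i+1)$$
over $\lceil\theta^{-2}\rceil$ fresh probes. This is an estimated coefficient for $u^{\beta+e_i}$. Keep the estimates of modulus greater than $\sqrt\theta$, at most one per monomial, and call the resulting polynomial $\hat\Gamma$.

*Forming clusters.* Join two coordinates if they share a monomial of $\hat\Gamma$. Abort if a connected component has more than $m$ vertices. Otherwise set
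$$g(y)=\mathrm{Re}\,\hat\Gamma(y-c)$$
for real $y$ agreeing with $x$ outside the final block $S$. The components partition $S$ into *clusters* of size at most $m$, and $g$ is a sum of functions of single clusters.

**Lemma 6.** *This stage is crowded with probability at most $2\kappa/D$. Otherwise, with overwhelming probability it does not abort, and $R_0=\tilde f-g$ satisfies $\|\nabla^kR_0(x)\|_*\prec\sqrt\theta$ on $S$ for $k\ge2$.*

*Proof.* Split the terms of degree at least two in the Taylor expansion of $\tilde f$ at $x$ into $f^{\rm h}+f^{\rm l}$. By Lemmas 5 and 1(a), each slice has $O_\prec(\theta^{-2})$ heavy entries, and their $\ell_1$ norm is $\prec\theta^{-1}$. So the heavy tensors, and hence the light ones, have norm $\prec\theta^{-1}$. Lemma 2 gives
$$\|(\nabla^kf^{\rm l}(x))_U\|_*\prec\sqrt\tau/\theta+\theta=2\theta. \tag{6}$$

Join two coordinates if they share a heavy entry. This graph has maximum degree $\Delta\prec\theta^{-2}$. It has at most $D(e\Delta)^m$ connected sets of $m+1$ vertices. Call the stage crowded if $U$ contains one. As before, Equation 4 bounds the probability of this by $2\kappa/D$.

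Otherwise, $\Gamma(u)=f^{\rm h}(c+u)$ is a sum of polynomials on disjoint components of size at most $m$, with nonconstant coefficients $\prec1$. Lemma 4, applied to $\partial_if^{\rm l}$, shows that at $u=0$ and at every probe,
$$\phi_i(u)=\partial_i\tilde f(x)+\partial_i\Gamma(u)+O_\prec(\theta). \tag{7}$$
This includes the vectors $u^{sb}$, each of which has the law of a probe.

Suppose $u_j$ occurs in a monomial $u^\beta$ of $\partial_i\Gamma$ whose coefficient has modulus at least $\sqrt\theta$. That coefficient equals
$$\mathbb E\big[(\partial_i\Gamma(u)-\partial_i\Gamma(u_{-j},u'_j))\,\overline{u^\beta}\big].$$
So some values of $u'_j$ and of $u$ on the component of $i$ make the difference at least $\sqrt\theta$ in modulus. With probability at least $2^{-m}N^{-m-1}$, a trial has these values and $U'$ meets the component exactly in $j$. By Equation 7, that trial nominates $j$. Hence all such $j$ are nominated with overwhelming probability.

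By Equation 7 and Hoeffding's inequality, every estimate is within $O_\prec(\theta)$ of the corresponding coefficient of $\Gamma$. So every retained monomial occurs in $\Gamma$, and the stage does not abort. Every monomial of $\Gamma$ of degree at least two whose coefficient has modulus at least $2\sqrt\theta$ is retained.

Thus the coefficients of $\Gamma-\hat\Gamma$ of degree at least two are $O(\sqrt\theta)$, and each of its monomials lies in one component. Lemma 1(a) gives $\|\nabla^k(f^{\rm h}-g)(x)\|_*=O(\sqrt\theta)$ on $S$. Adding Equation 6 completes the proof. ∎

### A.6 Cancelling the Weak Interactions

From now on all vectors and derivatives are on $S$. The coefficients $a_j$ are arranged in rounds. A round that starts with degree bound $d$ uses $a=\frac1d,\frac1{d-1},\dots,\frac12$, and ends with degree bound $2^{d-1}d$. We use a constant number $s$ of rounds, chosen so that $\theta^{2^{s-1}}\le\kappa/D$. This fixes $J$.

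Write $R=R_J$ and $\Phi_j(y)=y+a_j\nabla R_{j-1}(y)$. Let $V_j$ be the matrix with columns $\Phi_j(x^i)-\Phi_j(x)$, for $i\in S$.

Call $(x,\Xi,w)$ *good* if there is no abort, $\|V_j\|\le3$ for every $j$, and every $y$ obtained from $x$ by flipping at most $m$ bits of $S$ satisfies
$$|f(y)-\tilde f(y)|\le\kappa,\qquad |\nabla R(y)-\nabla R(x)|\le\kappa,\qquad |R(y)-R(x)-\nabla R(x)\cdot(y-x)|\le\kappa. \tag{8}$$

**Lemma 7.** *The triple is good with probability at least $1-\kappa$.*

*Proof.* Let $r_j(\delta)=[R_j(x+\delta)]_{\ge2}$, and put $\|r\|=\max_{k\ge2}\|\nabla^kr(0)\|_*$. Equation 3 reads
$$r_j=\mathcal A_jr_{j-1}-\tfrac12a_j^2|\nabla r_{j-1}|^2,$$
where $\mathcal A_j$ is linear. Lemma 1(c) gives $\|\mathcal A_jr\|\prec\|r\|$ whenever $r$ is determined before $\xi_j$. Lemma 1(b) gives $\||\nabla r|^2\|\le C\|r\|^2$.

Suppose a round starts at index $i$ with $\|r_i\|\prec\eta\le1$. Induction within the round gives
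$$\|r_j\|\prec\eta,\qquad \|r_j-\mathcal A_j\cdots\mathcal A_{i+1}r_i\|\prec\eta^2 .$$
When $a_j=1/k$, the map $\mathcal A_j$ sends polynomials of degree at most $k$ to polynomials of degree at most $k-1$. It never produces affine terms. The composition over a full round therefore annihilates $r_i$, and the round ends with norm $\prec\eta^2$.

Lemma 6 starts this induction at $\eta=\sqrt\theta$. We obtain $\|r_J\|\prec\kappa/D$. Together with Lemma 5, this gives Equation 8.

Column $i$ of $V_j$ is $-2x_ie_i+a_j\nabla r_{j-1}(-2x_ie_i)$. The contribution of each homogeneous part of $r_{j-1}$ to $V_j$ is a submatrix of a flattening, multiplied by a bounded diagonal matrix. Hence $\|V_j\|\le2+O_\prec(\sqrt\theta)$.

Finally, the probability that any stage is crowded is $O(\kappa/D)$. ∎

### A.7 Acceptance Bounds

Condition on $(\Xi,x_{-S})$. This determines whether the algorithm aborts. If it does not, the joint density of $(x_S,w)$ at $(y,w)$ is proportional to
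$$\exp\Big(f(y)-\tfrac12\sum_j|w_j-\Phi_j(y)|^2\Big),$$
where $\Phi_j$ depends on $w_1,\dots,w_{j-1}$. By Equation 2, the conditional law of $x_S$ given $w$ is proportional to $\nu$. Steps 6 and 7 are a Metropolis–Hastings update for this law. Hence $Q_0$ is $p$-reversible, and so are $Q_1$ and $Q$.

**Lemma 8.** *From $X\sim p$, the proposal is rejected with probability $O(D^2\kappa)$.*

*Proof.* For the analysis, start at $X_0=X$ and resample the clusters one at a time from their exact conditionals under $\nu$. This gives states $X_1,\dots,X_t$ with $t\le D$. Every $(X_s,\Xi,w)$ has the same law as $(X,\Xi,w)$. So all of these triples are good with probability at least $1-(D+1)\kappa$.

While the states are good, Equation 8 gives $|\nabla R(X_s)-\nabla R(X)|\le D\kappa$. Since $\log\nu=(f-\tilde f)+g+R$, the next conditional law is within total variation $O(D\kappa)$ of the corresponding factor of $q(\cdot\,|\,X)$.

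Couple these laws one cluster at a time. This produces a proposal $Y\sim q(\cdot\,|\,X)$ such that, except with probability $O(D^2\kappa)$, all states are good and $Y=X_t$.

On that event, summing Equation 8 along the path gives
$$\log\frac{\nu(Y)}{\nu(X)}=\log\frac{q(Y|X)}{q(X|X)}+O(D^2\kappa).$$
We also have
$$\Big|\log\frac{q(X|Y)}{q(X|X)}\Big|\le2\|\nabla R(Y)-\nabla R(X)\|_1\le2D^{3/2}\kappa .$$
The logarithm of the acceptance ratio is therefore $O(D^2\kappa)$. ∎

### A.8 Inequalities of Dirichlet Forms

Fix $h$ with $\|h\|_\infty\le1$. Let $Y$ be the proposal, with $Y=X$ after an abort. Define
$$\bar h(x)=\mathbb E[h(Y)\,|\,X=x,\Xi].$$
We show that $\bar h$ is close to $h$ and varies slowly in the coordinates of $S$.

**Lemma 9.**
$$\mathcal K:=\mathbb E\Big[(h(X)-\bar h(X))^2+\sum_{i\in S}(\bar h(X^i)-\bar h(X))^2\Big]\le D^{o(1)}\mathcal E_{Q_0}(h)+D^3\kappa .$$

*Proof.* Fix $(x,\Xi)$ with no abort, and take expectations over $w$. Let $\varrho$ be the conditional probability that the triple is not good. Put $\varphi(x,w)=\sum_yq(y|x)h(y)$.

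For $i\in S$, the density of $w$ under $x^i$, relative to its density under $x$, is
$$\Lambda^i=\exp\sum_j\Big(\xi_j\cdot V_je_i-\tfrac12|V_je_i|^2\Big).$$
Each $V_j$ is determined before $\xi_j$. Replace $V_j$ by zero whenever $\|V_j\|>3$. Call the resulting matrices $\tilde V_j$, the resulting product $\tilde\Lambda^i$, and its partial products $\tilde\Lambda^i_j$. These partial products are martingales of mean one, and each fixed moment is bounded.

The covariance matrix $\Sigma$ of $(\tilde\Lambda^i)_{i\in S}$ has entries
$$\Sigma_{il}=\sum_j\mathbb E\Big[\tilde\Lambda^i_{j-1}\tilde\Lambda^l_{j-1}\Big(e^{(\tilde V_j^T\tilde V_j)_{il}}-1\Big)\Big].$$
The $k$th entrywise power of $\tilde V_j^T\tilde V_j$ is a submatrix of its $k$th tensor power, so it has norm at most $9^k$. Therefore
$$\|\Sigma\|\le e^9\sum_j\mathbb E\max_i(\tilde\Lambda^i_{j-1})^2\le D^{o(1)} .$$

On good triples, $\Lambda^i=\tilde\Lambda^i$. Both have mean one, so
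$$\mathbb E[\Lambda^i;\text{ not good}]=\mathbb E[\tilde\Lambda^i;\text{ not good}]\le C\sqrt\varrho .$$
On good triples, Equation 8 also gives $\varphi(x^i,w)-\varphi(x,w)=O(\sqrt D\kappa)$. Since $\bar h(x^i)=\mathbb E[\Lambda^i\varphi(x^i,w)]$, we obtain
$$\bar h(x^i)-\bar h(x)=\mathbb E\big[(\tilde\Lambda^i-1)(\varphi(x,w)-h(x))\big]+O(\sqrt\varrho+\sqrt D\kappa).$$
Squaring and summing over $i$ gives
$$\sum_{i\in S}(\bar h(x^i)-\bar h(x))^2\le2\|\Sigma\|\;\mathbb E(\varphi(x,w)-h(x))^2+O(D\varrho+D^2\kappa^2).$$
After an abort, $\varrho=1$, and the left side is trivially $O(D\varrho)$.

Now average over $(x,\Xi)$. Jensen's inequality and Lemma 7 give
$$\mathcal K\le D^{o(1)}\,\mathbb E(h(Y)-h(X))^2+O(D\kappa).$$
By Lemma 8, $\mathbb E(h(Y)-h(X))^2\le2\mathcal E_{Q_0}(h)+O(D^2\kappa)$. ∎

**Lemma 10.** $\ \mathcal E_G(h)\le C\tau^{-(H+1)}\mathcal K$.

*Proof.* Let $\Pi=P_{i_k}\cdots P_{i_1}$ be any product of single-bit updates. For a function $u$, put $u_0=u$, $u_t=P_{i_t}u_{t-1}$ and $\Delta_t=u_{t-1}-u_t$. Write $\mathcal D(u)=\langle u,(I-\Pi)u\rangle$. Orthogonality gives
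$$\mathcal D(u)=\sum_t\langle(I-P_{i_t})u,\Delta_t\rangle,\qquad \sum_t\|\Delta_t\|^2=\|u\|^2-\|u_k\|^2\le2\mathcal D(u).$$
By Cauchy–Schwarz, $\mathcal D(u)\le2\sum_t\|(I-P_{i_t})u\|^2$.

The quadratic form $\mathcal D$ is nonnegative and at most $2\|\cdot\|^2$. Hence
$$\mathcal D(h)\le2\mathcal D(h-\bar h)+2\mathcal D(\bar h)\le4\|h-\bar h\|^2+4\sum_t\|(I-P_{i_t})\bar h\|^2. \tag{9}$$

Choose $s$ so that $1-e^{-s}=\Pr(i\in S)$. Then $s$ is of order $\tau^{H+1}$. Give each coordinate a rate-one Poisson clock on $[0,s]$. Couple the clocks with $\Xi$ so that $S$ is the set of coordinates that ring, and so that the clocks are independent of the rest of $\Xi$ given $S$.

Let $\Pi$ perform the updates in the order of the rings. Then $\mathbb E\Pi=G_s:=e^{-sD(I-P)}$. Given $\Xi$, each $i\in S$ rings at most twice in expectation. Also,
$$\|(I-P_i)\bar h\|^2\le\tfrac14\,\mathbb E_X(\bar h(X^i)-\bar h(X))^2 .$$
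Averaging Equation 9 therefore gives $\mathcal E_{G_s}(h)\le4\mathcal K$.

Finally, for every eigenvalue $z\in[0,1]$ of $P$,
$$1-z^D\le\min\{1,D(1-z)\}\le\tfrac2s\big(1-e^{-sD(1-z)}\big).$$
Thus $\mathcal E_G\le(2/s)\,\mathcal E_{G_s}$. ∎

### A.9 Conclusions

**Running time.** Polynomial activations of bounded degree can be evaluated directly at complex points. The gradient of $F$ at a complex point is obtained by interpolation from boundedly many real evaluations along a line. So each probe costs $O(\mathrm{cost}(f))$. Each coordinate has polylogarithmically many nominated monomials, and steps 2 and 3 take time $D^{o(1)}\theta^{-2}\,\mathrm{cost}(f)$.

Evaluating $\nabla R_j$ requires one gradient and one Hessian-vector product of $R_{j-1}$. The product is again obtained by interpolation from boundedly many gradients. Since $J$ is constant, values and gradients of all the $R_j$ cost $O(\mathrm{cost}(f))$. The proposal factorizes over clusters of bounded size, so it is sampled and normalized in time $O(D)$.

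One step of $Q$ therefore takes time at most
$$k_0\,D^{o(1)}\theta^{-2}\,\mathrm{cost}(f)=D^{o(1)}\tau^{-(H+7/4)}\,\mathrm{cost}(f)\le D^\varepsilon\,\mathrm{cost}(f).$$

**Part (a).** We have $\mathcal E_{Q_0}\le4\mathcal E_{Q_1}$. Lemmas 9 and 10 and the choice of $k_0$ give, for large $D$ and every $h$,
$$\mathcal E_G(h)\le\tfrac{k_0}6\,\mathcal E_{Q_1}(h)+D^4\kappa\|h\|_\infty^2 .$$
The eigenvalues of $Q_1$ lie in $[0,1]$, where $(1-z)z^{2k_0}\le(1-z^{k_0})/k_0$. Hence $\mathcal E_{Q_1}(Qh)\le\mathcal E_Q(h)/k_0$. Also $\|h-Qh\|^2\le\mathcal E_Q(h)$ and $\|Qh\|_\infty\le\|h\|_\infty$. It follows that
$$\mathcal E_G(h)\le\tfrac32\|h-Qh\|^2+3\,\mathcal E_G(Qh)\le2\,\mathcal E_Q(h)+3D^4\kappa\|h\|_\infty^2 .$$
This proves (a), with the smaller error coefficient $\delta_0=D^{-A-3}$.

**Part (b).** Center $h$, which at most doubles $\|h\|_\infty$. We have
$$\mathrm{Gap}(Q)\ge\tfrac14\mathrm{Gap}(P)\ge\rho:=\gamma/(4D).$$
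Let $u=(\rho I+I-Q)^{-1}h$, so that $\|u\|_\infty\le\|h\|_\infty/\rho$. By the spectral theorem,
$$\mathrm{var}_p(h,Q)\le2\langle h,(I-Q)^{-1}h\rangle\le4\langle h,u\rangle .$$
Applying (a) to $u$ gives
$$\langle h,u\rangle\le2\langle h,u\rangle-\mathcal E_Q(u)\le2\langle h,u\rangle-\tfrac12\mathcal E_G(u)+\delta_0\|u\|_\infty^2\le2\langle h,(I-G)^{-1}h\rangle+\delta_0\|u\|_\infty^2 .$$
Since $G$ is positive semidefinite, $\langle h,(I-G)^{-1}h\rangle\le\mathrm{var}_p(h,G)$. This proves (b) for large $D$.

**Part (c).** The density $h_t$ of $\mu Q^t$ relative to $p$ takes values in $[0,M]$, and $\mathrm{var}_p(h_0)\le M$. Since the eigenvalues of $Q$ lie in $[0,1]$, part (a) gives
$$\mathrm{var}_p(h_{t+1})\le\mathrm{var}_p(h_t)-\mathcal E_Q(h_t)\le(1-\gamma/2)\,\mathrm{var}_p(h_t)+\delta_0M^2 .$$
Iterating proves (c), and completes the proof of Theorem 1. ∎

## Appendix B: Dense Random Networks

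**Proposition 2.** *Let $F=0$. Let the network have a fixed number $H$ of tanh layers of width $D$, with $z_\ell=W_\ell o_{\ell-1}+b_\ell$. Suppose the entries of the $W_\ell$ are independent $\mathcal N(0,\sigma^2/D)$ with $\sigma$ fixed, the biases are deterministic, and the $v_\ell$ are deterministic with bounded entries. Then (A1)–(A3) hold almost surely.*

*Proof.* With probability $1-e^{-\Omega(D)}$, every $\|W_\ell\|\le3\sigma$. Only (A3) needs an argument, and only for $\ell<H$.

Fix a unit $i$ of layer $\ell$. Write column $i$ of $W_{\ell+1}$ as $\sigma\zeta/\sqrt D$, with $\zeta$ standard Gaussian. Condition on all other weights, and suppose that the matrices have norm at most $3\sigma$ when this column is set to zero.

Let $\Psi_x(u)$ be the output on input $x$ when that column is zero and $u$ is added to $z_{\ell+1}$. The backpropagated signals of this network have Euclidean norm $O(\sqrt D)$. Its Hessian in $u$ is a sum of matrices $M^T\mathrm{diag}(\lambda_j\odot\psi''(z_j))M$ with $\|M\|=O(1)$. Hence
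$$|\nabla\Psi_x|+|\nabla^2\Psi_x|\le C\sqrt D .$$

For $t\in[-1,1]$, put $\phi_x(t)=\Psi_x(t\sigma\zeta/\sqrt D)-\Psi_x(0)$. Then $\phi_x'(t)=\zeta\cdot y(\zeta)$ for a vector field $y$ with $|y|\le C$ and $|\nabla y|\le C/\sqrt D$. Gaussian integration by parts gives $\mathbb E\phi_x'(t)=\mathbb E\,\mathrm{div}\,y=O(1)$.

The gradient of $\phi_x'(t)$ in $\zeta$ has norm at most $C(1+|\zeta|/\sqrt D)$. By the Gaussian Poincaré inequality in $L^k$, every fixed moment of $\phi_x'(t)$ is bounded. The function $\phi_x(t)$ is $C$-Lipschitz in $\zeta$ and has bounded mean, so $\mathbb Ee^{k|\phi_x(t)|}$ is also bounded for every fixed $k$.

Let $t_x=o_{\ell,i}(x)$, which does not depend on $\zeta$. Then
$$f(x)=\Psi_x(0)+\phi_x(t_x),\qquad \lambda_{\ell,i}(x)=v_{\ell,i}+\phi_x'(t_x).$$
The law $p_0(x)\propto e^{\Psi_x(0)}$ does not depend on $\zeta$ either. By the inequalities of Jensen and Hölder,
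$$\mathbb E_\zeta\,\mathbb E_p|\lambda_{\ell,i}|^k\le\mathbb E_{x,x'\sim p_0}\,\mathbb E_\zeta\Big[|\lambda_{\ell,i}(x)|^k\,e^{\phi_x(t_x)-\phi_{x'}(t_{x'})}\Big]=O_k(1).$$

Sum over the $O(D)$ units, and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for every integer $k$, we have $\mathbb E_p\max_\ell\|\lambda_\ell\|_\infty^k\le D^3$ for all large $D$. This implies (A3). ∎
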